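# Adaptive Design for Sampling All the Maxima of a Regression Function: Optimal Sample Size and the Cost of Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown regression function on $[0,1]^d$ may have several global maxima. Dey proposed adaptive designs that concentrate on these maxima, and asked for rates of convergence and for the smallest adequate sample size. We study designs that, with probability $1-\delta$, share all but a fraction $\eta$ of the trials equally among the $\varepsilon$-neighbourhoods of the maxima. Their expected average regret must stay below $r$, also when the peaks are only nearly tied. For sub-Gaussian errors and a known class of $\beta$-smooth functions, $\beta>2$, with at most $K$ separated, interior, nondegenerate high peaks, the necessary and sufficient sample size is of order
$$\log\frac1\delta\left(\frac1{r^2}+\frac1{r\varepsilon^2}+\frac1{\eta\,\varepsilon^{2\beta/(\beta-1)}}\right)+\frac1\eta\log\frac1r .$$
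When $\delta,\eta\to0$ and $\eta$ is not too small, we also find the exact leading constant of the least possible regret. This is done for every $K$ outside one critical range of $\varepsilon$, and inside that range for $K=2$. Finally, convergence of the design to the uniform distribution on the maxima is attainable when the maxima have finite order, but no design attains it for all $C^\infty$ functions with at most three maxima.

# Chapter 1. Introduction

## 1.1 Problem description

We observe
$$Y_i=M(X_i)+\sigma_0(X_i)\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $X_i\in\mathcal X=[0,1]^d$ and the $\xi_i$ are i.i.d. with mean zero and variance one. A *design* of size $n$ selects each $X_i$ from the earlier observations, possibly at random.

Write $m=\max M$ and $\mathcal X_{opt}=\{M=m\}$. Let $\mu_{opt}$ be the uniform distribution on $\mathcal X_{opt}$ when this set is finite, and let $\zeta_n$ be the empirical distribution of $X_1,\dots,X_n$. The average regret
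$$R_n=\frac1n\sum_{i=1}^n\bigl(m-M(X_i)\bigr)$$
is $m$ times the criterion $C_3$ of Dey [9].

Assuming uniformly consistent estimates of $M$, Theorem 4.3 and Corollary 4.4 of [9] give designs for which $\zeta_n$ concentrates near $\mathcal X_{opt}$ and $R_n\to0$. On a fixed finite grid, Theorem 4.1(c) there states the stronger conclusion $\zeta_n\to\mu_{opt}$, which ensures that no maximum is missed.

We make this last conclusion quantitative on the whole cube. With $B(x,\varepsilon)$ a closed ball, the requirement is
$$\zeta_n\bigl(B(\theta,\varepsilon)\bigr)\ \ge\ \frac{1-\eta}{|\mathcal X_{opt}|}\qquad\text{for every }\theta\in\mathcal X_{opt}. \tag{1.2}$$
We ask how many trials, and how much regret, are needed for (1.2) to hold with probability $1-\delta$.

## 1.2 Sampling the maxima of a regression function: Literature survey

A single maximum of a $\beta$-smooth function can be estimated to accuracy $\varepsilon$ from order $\varepsilon^{-2\beta/(\beta-1)}$ trials by refinements of the Kiefer–Wolfowitz procedure [12], and this order is optimal. See Fabian [10], Chen [5], Polyak and Tsybakov [17], and also the two-stage method of Belitser, Ghosal and van Zanten [2]. Minsker [15] and Zheng, Wang, Wang and Ng [21] estimate sets of optimal or nearly optimal points. The latter authors obtain the trade-off with regret up to logarithmic factors.

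For finitely many quadratic maxima, average regret $n^{-1/2}$ up to logarithms is attained by Auer, Ortner and Szepesvári [1], Bubeck, Munos, Stoltz and Szepesvári [3], and Bull [4]. Simchi-Levi and Wang [19] and Ma, Cai and Wei [14] show, for treatment effects and linear functionals, that estimation to accuracy $\varepsilon$ can force cumulative regret of order $\varepsilon^{-2}$.

The closest work on balance concerns finitely many design points, or arms. Kalvit and Zeevi [11] prove that the UCB rule gives tied optimal arms asymptotically equal shares. Chen and Lu [6] prove that worst-case cumulative regret $O(\sqrt n)$ forces the counts of two tied arms to fluctuate on the scale $n$. They also determine, up to logarithms, the trade-off between regret and the standard deviation of the counts. Wang, Ye and Zhong [20] give a finite-sample version.

## 1.3 Limitations of the known results

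1. The theorems of [9] have no rates, and they give equal shares only on a grid. Moreover, display (A.5) there identifies the maximizers of $M$ with those of a uniformly close estimate, which can fail at a tie. We do not use these theorems.
2. An accurate final estimate does not control where the trials were made. A small regret does not prevent a design from neglecting some maxima.
3. With finitely many arms, the candidate locations are known. In a continuum, a low reading near a peak may mean either that the peak is lower or that it was located badly.

Under the assumptions of Chapter 2, Theorem 3.1 gives the optimal sample size jointly in $\varepsilon,\eta,\delta$ and $r$, with no logarithmic gap. Theorem 3.3 gives exact constants, and shows that the ambiguity in item 3 affects the regret at leading order. To our knowledge neither result was known. Theorem 3.4 describes what remains possible under weaker assumptions.

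Our tools have classical sources. The higher-order differences follow [10], and elimination by cumulative sums follows Paulson [16]. The lower bounds use changes of measure as in Chernoff [7] and Lai and Robbins [13], local perturbations as in [5, 17], and the comparison of regret with information about a slope as in Shamir [18]. The diagonal argument for Theorem 3.4(b) is in the spirit of Dembo and Peres [8].

# Chapter 2. Proposed Methodology

Fix integers $d\ge1$ and $K\ge2$, and numbers $\beta>2$, $\sigma,\lambda>0$, $0<\rho<1/(6K)$ and $0<\gamma\le\lambda\rho^2/200$. Fix $\Lambda$ sufficiently large in terms of $d,K,\beta,\lambda,\rho$. The experimenter knows these numbers, and the constants $c,C$ may depend on them. We use the following notation and assumptions.

- $L=\log(1/\delta)$, $\kappa=2\beta/(\beta-1)$, $\ell=\lceil\beta\rceil-1$ and $\alpha=\min(\beta-2,1)$.
- The noise is *admissible*: $E\exp(y\sigma_0(x)\xi_1)\le\exp(\sigma^2y^2/2)$ for all $x\in\mathcal X$ and $y\in\mathbb R$.
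- $\mathcal F$ consists of the functions $M\ge0$ with two properties.
  - The derivatives of orders $0,\dots,\ell$ are bounded by $\Lambda$ in operator norm, and the last is $(\beta-\ell)$-Hölder with constant $\Lambda$.
  - There are at most $K$ points $\theta_j$, called *peaks*, with disjoint balls $B(\theta_j,\rho)\subset\mathcal X$, such that $\nabla M(\theta_j)=0$, $-\nabla^2M\succeq\lambda I$ on the balls, and $M\le m-\gamma$ outside them.
- $\mathcal F_0$ consists of the $M\in\mathcal F$ whose peaks can all be taken to be global maxima.
- A design is *$(\varepsilon,\eta,\delta)$-balanced* if (1.2) has probability at least $1-\delta$ for every $M\in\mathcal F_0$ and every admissible noise.
- The *worst-case regret* of a design is the supremum of $ER_n$ over $M\in\mathcal F$ and admissible noise.

There may be any number of local maxima below $m-\gamma$. Every nonnegative $C^\beta$ function with at most $K$ global maxima, all interior and nondegenerate, belongs to $\mathcal F_0$ for suitable constants.

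Both methods are built from the three routines below. The experiment always ends at trial $n$, and a requested point outside $\mathcal X$ is replaced by its projection.

**Pilot at level $\pi$.** Fix a finite set $\mathcal G\subset\mathcal X$ that comes within $\min(\rho/10,\gamma/(8\Lambda))$ of every point of $\mathcal X$. Average $\lceil128\sigma^2\gamma^{-2}\log(2|\mathcal G|/\pi)\rceil$ observations at each of its points. Retain the points whose average is within $\gamma/2$ of the largest. Among them choose a maximal $\rho$-separated set $z_1^0,\dots,z_k^0$, truncated to $K$ points if necessary.

**Slope measurement.** The inputs are a centre $z$, a symmetric matrix $Q$, a radius $h$, a spacing $A\ge2$ and an *effort* $S$. Put $x_0=1$ and $x_i=iA$ for $1\le i\le\ell$, and let
$$w_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
For each coordinate vector $\mathbf e_l$, average $\lceil S|w_i|/(2x_i^2h^2)\rceil$ observations at each of $z\pm x_ihQ\mathbf e_l$, obtaining $\bar Y_{il}^\pm$. Return the vector with coordinates
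$$\hat G_l=\sum_{i=0}^{\ell} w_i\,\frac{\bar Y_{il}^+-\bar Y_{il}^-}{2x_ih}.$$

**Stream with parameters $(L,t_0)$.** Put $q=1-\lambda/(2\Lambda)$. Start from $z^{(0)}=z_j^0$, and let $\Pi_j$ be the projection on $B(z_j^0,\rho/2)$. At step $t\ge1$, measure the slope at $z^{(t-1)}$ with $Q=I$, $A=2$, effort $Lq^{-2t}$ and radius
$$h_t=\frac{\rho}{10\ell}\times\begin{cases}q^{t/(\beta-1)},&t\le t_0\quad\text{(a wide step)},\\ q^t,&t>t_0\quad\text{(a narrow step)}.\end{cases}$$
Then set $z^{(t)}=\Pi_j(z^{(t-1)}+\hat G/\Lambda)$. We regard a stream as a sequence of single trials, which can be interleaved with those of other streams.

## 2.1 First Method

Wide steps locate a peak with few trials, but may lie outside the $\varepsilon$-ball. Narrow steps continue the search inside it. All peaks are treated equally until one falls clearly behind.

### 2.1.1 Algorithm

Here $c_1$ is a small constant and $C_1$ a large one.

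1. Run the pilot at level $\delta r^2$.
2. Let $t_0$ be the least integer with $q^{t_0}\le c_1\varepsilon$. Start a stream with parameters $(L,t_0)$ at each $z_j^0$.
3. *(Race.)* In each round, make one trial in every active stream. Then discard any stream whose sum of responses is more than $2\Theta$ below that of another active stream, where
$$\Theta=C_1\bigl(Lq^{-2t_0}+\sqrt{nL}\bigr).$$

## 2.2 Second Method

This method first locates the peaks. If their heights then appear sufficiently different, it tests for a tie. During the test no peak exceeds its final share, so balance can still be restored if the tie is not rejected.

Put
$$\tau=\sigma\sqrt{L/n},\qquad s_n=\frac{2\tau}{\lambda\varepsilon^2},\qquad U=n\tau s_n=\frac{2\sigma^2L}{\lambda\varepsilon^2}, \tag{2.1}$$
$$\psi_k(u,v)=\frac{k-1}{ku}+\frac u2\Bigl(k-1+\frac1v\Bigr). \tag{2.2}$$
The tuning constants are $u>0$, $\nu\in(0,1)$ and $v=v_1/v_2\in(0,1]$, where $v_1,v_2$ are positive integers. Also let
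$$\omega=\log\min\Bigl\{L,\frac1\varepsilon,\frac{\eta n\varepsilon^\kappa}{L}\Bigr\},\qquad h=\frac{\varepsilon^{1/(\beta-1)}}{\omega^2},\qquad n_1=\Bigl\lceil\frac U{h^2}\Bigr\rceil,\qquad n_2=\Bigl\lceil\frac n{\omega^3}\Bigr\rceil .$$

### 2.2.1 Algorithm

Run the pilot at level $\delta/n$, and then the stages below. If an *alarm* is raised, abandon these stages and spend the remaining trials on a fresh race from the points $z_j^0$, with $(L,t_0)$ replaced by $(2,0)$.

1. Run $n_1$ rounds of streams with confidence parameter $L$. Each stream makes wide steps until $q^t\le\omega\varepsilon$, and thereafter samples its last iterate $\tilde z_j$. Raise an alarm if, after some round, two sums of responses differ by more than $U/\omega$.

2. Estimate entry $(i,l)$ of the negative Hessian at $\tilde z_j$, for $i\le l$, by
$$-h^{-2}\bigl[\bar Y(\tilde z_j+h\mathbf e_i+h\mathbf e_l)-\bar Y(\tilde z_j+h\mathbf e_i)-\bar Y(\tilde z_j+h\mathbf e_l)+\bar Y(\tilde z_j)\bigr],$$
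where each average has $\lceil n_1/\omega\rceil$ observations. Complete the matrix by symmetry and clip its eigenvalues to $[\lambda,\Lambda]$, obtaining $\hat H_j$. Measure the slope at $\tilde z_j$ with $Q_j=\hat H_j^{-1/2}$, radius $h$, spacing $\omega$ and effort $(1+\nu)U$. Set $z_j=\Pi_j(\tilde z_j+Q_j\hat G)$.

3. Run $n_2$ rounds at $z_1,\dots,z_k$. Raise an alarm if, after some round, two sums from this stage differ by more than $n\tau/\omega$. Let $\hat m_j$ be the final averages. Call an index $J$ with the largest average the *leader*, and call the others *followers*. If
$$\hat g:=\frac1\tau\Bigl(\hat m_J-\frac1k\sum_j\hat m_j\Bigr)\le(1+\nu)^2\psi_k(u,v),$$
go to Stage 5. This always happens when $k=1$.

4. If $u/(k-1)>s_n$, repeat the slope measurement at each follower with effort $(1+\nu)n\tau\{u/(k-1)-s_n\}$. Average its two measurements with weights proportional to effort, and recompute the point of Stage 2, calling it $z_j'$. If $u/(k-1)\le s_n$, put $z_j'=z_j$.

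   Now run up to $n_3=\lfloor n/((1+\nu)kv_2)\rfloor$ blocks. A block has $v_2$ trials at $z_J$ and $v_1$ trials at each $z_j'$, $j\ne J$. Let $V_i$ be $(k-1)/k$ times the difference between the leader's average and the followers' average in block $i$. Raise an alarm as soon as
$$V_1+\dots+V_i>(1+\nu)\,n_3\,\tau\,\psi_k(u,v).$$

5. Spend the remaining trials at the $z_j$. Allocate them so that the totals for the $k$ indices from Stage 3, the blocks and this stage are as equal as possible.

# Chapter 3. Main results and their implications

## 3.1 Results for the first method

**Theorem 3.1.** *Under the assumptions of Chapter 2, there are $c,C>0$ such that the following holds for all $\varepsilon,\eta,\delta,r\in(0,c]$. Let*
$$\Psi=\log\frac1\delta\left(\frac1{r^2}+\frac1{r\varepsilon^2}+\frac1{\eta\,\varepsilon^{2\beta/(\beta-1)}}\right)+\frac1\eta\log\frac1r . \tag{3.1}$$

*a) If $n\ge C\Psi$, the first method is $(\varepsilon,\eta,\delta)$-balanced and has worst-case regret at most $r$.*

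*b) If $n\le c\Psi$, no design has both properties, even if the noise is known to be $N(0,\sigma^2)$.*

*Proof.* See Appendix A. □

The four terms pay, respectively, for telling a tie from a near tie, for locating the peaks within the regret budget, for locating them within the budget of outlying trials, and for making sure that no higher peak was overlooked.

**Corollary 3.2.** *Let $\delta$ and $L/n$ be below a sufficiently small constant. Consider the infimum of the $\varepsilon$ for which some design puts $\zeta_n$ within Prokhorov distance $\varepsilon$ of $\mu_{opt}$ with probability at least $1-\delta$, for all $M\in\mathcal F_0$ and admissible noise. It lies between two positive constant multiples of*
$$(L/n)^{(\beta-1)/(3\beta-1)}.$$

Thus the design itself converges more slowly than the best estimate of a maximum, whose exponent is $(\beta-1)/(2\beta)$.

## 3.2 Results for the second method

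Let $\mathcal R_n$ be the infimum of the worst-case regret over all $(\varepsilon,\eta,\delta)$-balanced designs of size $n$. For $s\ge0$ define
$$\Phi(s)=\inf_{u>0,\ 0<v\le1}\ \max\Bigl\{\psi_K(u,v)+\frac{dKs}2,\ \ v\,\psi_K(u,v)+\frac{d(u+s)}2\Bigr\}. \tag{3.2}$$

**Theorem 3.3.** *Under the assumptions of Chapter 2, let $\varepsilon\in(0,\rho]$, $\eta$ and $\delta$ depend on $n$ in such a way that*
$$\delta\to0,\qquad\eta\to0,\qquad \frac{\eta n}{L}\,\min(\varepsilon,\sqrt\tau)^{\kappa}\to\infty, \tag{3.3}$$
*with $\tau$ and $s_n$ as in (2.1).*

*a) We have $\mathcal R_n\le(1+o(1))\,\tau\,\Phi(s_n)$.*

*b) If $s_n\to0$, or $s_n\to\infty$, or $K=2$, then $\mathcal R_n\sim\tau\,\Phi(s_n)$. The lower bound holds even if the noise is known to be $N(0,\sigma^2)$. In particular, for every $K\ge2$,*
$$\mathcal R_n\sim\begin{cases}\Phi(0)\,\sigma\sqrt{\dfrac{\log(1/\delta)}n},&\text{if }\ n\varepsilon^4/L\to\infty,\\[3mm] \dfrac{Kd\,\sigma^2\log(1/\delta)}{\lambda\,n\,\varepsilon^2},&\text{if }\ n\varepsilon^4/L\to0.\end{cases}$$

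*Proof.* See Appendix B. □

The first entry in (3.2) is the cost of staying balanced, and the second is the cost of disproving a tie. The minimum of $\psi_K$ is $\sqrt{2(K-1)}$, attained at $v=1$, $u=\sqrt{2(K-1)}/K$. Hence
$$\Phi(s)=\sqrt{2(K-1)}+\frac{dKs}2\qquad\text{for }s\ge\frac1K\sqrt{\frac2{K-1}}. \tag{3.4}$$
At $s=0$, the maximum in (3.2) is at least $\max\{1/(2u),du/2\}$, while taking $v=1$ gives an upper bound. This yields
$$\max\{2(K-1),\,d/4\}\le\Phi(0)^2\le2(K+d).$$

For example, take $\varepsilon$ fixed, $\eta=1/\log n$ and $\delta=1/n$. The least worst-case cumulative regret is then $(\Phi(0)+o(1))\,\sigma\sqrt{n\log n}$. The dimension enters this constant even though the required accuracy $\varepsilon$ does not shrink.

## 3.3 Results under weaker assumptions

Here we drop the assumptions of Chapter 2. Convergence of $\zeta_n$ means weak convergence, in probability.

**Theorem 3.4.** *Consider model (1.1) with $\sigma_0$ bounded.*

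*a) One sequence of designs, depending on neither $M$ nor the noise, has the following properties. For every continuous $M$ and every $\varepsilon>0$, both $R_n$ and $\zeta_n\{x:\operatorname{dist}(x,\mathcal X_{opt})>\varepsilon\}$ tend to zero in probability. If, in addition, $\mathcal X_{opt}$ is finite and*
$$a_1\operatorname{dist}(x,\mathcal X_{opt})^{p_1}\le m-M(x)\le a_2\operatorname{dist}(x,\mathcal X_{opt})^{p_2}\qquad(x\in\mathcal X) \tag{3.5}$$
*for some $a_1,a_2,p_1,p_2>0$, then $\zeta_n\to\mu_{opt}$.*

*b) With $N(0,\sigma^2)$ noise, no sequence of designs has $\zeta_n\to\mu_{opt}$ for every nonnegative $C^\infty$ function with at most three global maxima.*

*Proof.* See Appendix C. □

# Chapter 4. Concluding Remarks

For the class of Chapter 2, these results give the best rate of convergence and the least sample size over all adaptive designs. Theorem 3.4(b) shows that smoothness and finiteness of $\mathcal X_{opt}$, which are the assumptions on $M$ in [9], do not suffice to carry equal allocation from a grid to the cube.

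## 4.1 Future Works

1. What is the exact constant when $K\ge3$ and $s_n$ has a finite positive limit? There we prove only the upper bound of Theorem 3.3(a).
2. Can (3.1) be attained without knowing $\beta$ or $n$?
3. What replaces (3.1) for degenerate or boundary maxima?

# Appendix A. Proof of Theorem 3.1

We write $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The errors for every trial that a method might request are drawn independently in advance. Thus streams and later stages are defined whether or not the experiment reaches them.

For a trial at $x$ assigned to the peak $\theta_j$, we split the regret into the *gap* $\Delta_j=m-M(\theta_j)$ and the *local loss* $M(\theta_j)-M(x)$. The following lemmas are proved in Section A.3.

**Lemma A.1.** *For $M\in\mathcal F$ and $\pi\le1/2$, the pilot uses $O(\log(1/\pi))$ trials. With probability at least $1-\pi$ it succeeds, in the sense that the $z_j^0$ lie within $\rho/10$ of distinct peaks $\theta_1,\dots,\theta_k$, which include all the global maxima.*

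**Lemma A.2.** *Consider a slope measurement with $\|Q\|\le C$ and all points in $\mathcal X$. Then $w_*:=\sum|w_i|=1+O(1/A)$ and, given the inputs,*
$$\hat G=Q\nabla M(z)+O\bigl((Ah)^{\beta-1}\bigr)+\Xi,\qquad Ee^{\langle y,\Xi\rangle}\le\exp\Bigl(\frac{\sigma^2w_*|y|^2}{2S}\Bigr).$$
*There are at most $C(1+S/h^2)$ trials. If their points are written as $z+Qy$, the sum of the $|y|^2$ is at most $dw_*S+CA^2h^2$.*

**Lemma A.3.** *Let $L\ge2$, and start a stream within $\rho/10$ of a peak $\theta$.*

*(i) For all $t$, $\|z^{(t)}-\theta\|_{2L}\le Cq^t$.*

*(ii) The wide steps use at most $CLq^{-\kappa t_0}$ trials.*

*(iii) The local loss of the first $N$ trials, and $\max_{N'\le N}|\sum_{i\le N'}(Y_i-M(\theta))|$, are both at most $CLq^{-2t_0}+W(N)$, where $\|W(N)\|_L\le C\sqrt{LN}$.*

**Lemma A.4.** *Let the noise be $N(0,\sigma^2)$. For two regression functions $M,M'$ put*
$$I_t=\frac1{2\sigma^2}\sum_{i\le t}(M-M')^2(X_i).$$
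*Let $\mathcal A$ be an event determined by a stopping time $T\le n$, and suppose that $I_T\le a$ on $\mathcal A$ and $P_{M'}(\mathcal A)\le e^{-b}$, where $0<a<b$. Then*
$$P_M(\mathcal A)\le\exp\{-(\sqrt b-\sqrt a)^2\}.$$

## A.1 Proof of part (a) of Theorem 3.1

Condition on a successful pilot. For $N\le n$, let $\mathcal H_N$ be the event that, in every stream $j$ and for all $N'\le N$, the sum of the first $N'$ responses is within $\Theta$ of $N'M(\theta_j)$. If $C_1$ is large, Lemma A.3(iii) and Markov's inequality give
$$P(\mathcal H_N^c)\le K\Bigl(\frac{C}{C_1}\sqrt{N/n}\Bigr)^L\le\frac N{4n}\,e^{-L}. \tag{A.1}$$

*Regret.* On $\mathcal H_N$, no stream with $\Delta_j=0$ is discarded in the first $N$ rounds. Consequently, every stream with $N\Delta_j>4\Theta$ is discarded by round $N$.

For $\Delta_j>0$, take $N=\lfloor4\Theta/\Delta_j\rfloor+1$. If $N\le n$, the expected length of stream $j$ is at most $N+nP(\mathcal H_N^c)\le2N$. If $N>n$, the bound $2N$ is trivial. So the gaps in this stream cost at most $8\Theta+2\Lambda$ in expectation. Adding the local losses, we get
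$$\text{expected cumulative regret of the race}\ \le\ C\bigl(Lq^{-2t_0}+\sqrt{nL}\bigr). \tag{A.2}$$
This holds for all $L\ge2$ and $t_0\ge0$. Including the pilot and its possible failure,
$$ER_n\le C\Bigl(\frac{\log(1/(\delta r))}n+\frac L{n\varepsilon^2}+\sqrt{\frac Ln}\Bigr)+\Lambda\delta r^2 .$$
The right side is at most $r$ when $r\le c$ and $n\ge C\Psi$.

*Balance.* Let $M\in\mathcal F_0$, so that $\{\theta_1,\dots,\theta_k\}=\mathcal X_{opt}$. By (A.1), the probability that any stream is discarded is at most $\delta/4$. By Lemma A.3(i), the probability that some stream has $|z^{(t)}-\theta_j|>\varepsilon/2$ for some $t\ge t_0$ is at most
$$K\sum_{t\ge t_0}(2Cq^t/\varepsilon)^{2L}\le\frac{K(2Cc_1)^{2L}}{1-q}\le\frac\delta4,$$
provided $c_1$ is small.

Outside these events, every trial of a narrow step lies within $\varepsilon$ of its peak. The pilot and all wide steps together use at most $C\{\log(1/(\delta r))+L\varepsilon^{-\kappa}\}\le\eta n/2$ trials. Each stream therefore has at least $(1-\eta/2)n/k-1\ge(1-\eta)n/k$ narrow trials. Since the pilot fails with probability at most $\delta/4$, part (a) follows. □

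## A.2 Proof of part (b) of Theorem 3.1

Choose disjoint balls $D_j=B(o_j,3\rho)\subset\mathcal X$, $1\le j\le K$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $B(0,2\rho)$ and vanishes outside $B(0,3\rho)$. With $m_0=10\lambda\rho^2$, $|a_j|\le\lambda\rho^2$ and $|b_j|\le\rho$, put
$$M_{a,b}(x)=\sum_{j=1}^K\chi(x-o_j)\Bigl\{m_0+a_j-\frac\lambda2|x-o_j-b_j|^2\Bigr\}. \tag{A.3}$$
The $j$th bracket is positive on $D_j$. It follows that $M_{a,b}\in\mathcal F$, with peaks $o_j+b_j$, and that $M_{a,b}\in\mathcal F_0$ when the $a_j$ are equal. Let $f_j$ be the $j$th summand of $M_{0,0}$.

Suppose that a design has both properties under Gaussian noise. We bound $n$ below by each term of $\Psi$.

*First term.* Take $M=M_{a,0}$ with $a=(0,-8r,\dots,-8r)$, and $M'=M_{0,0}$. Let $\mathcal A$ be the event that more than $3n/4$ trials lie in $D_1$. Balance gives $P_{M'}(\mathcal A)\le\delta$. Under $M$ we have $R_n\ge2r$ outside $\mathcal A$, so $P_M(\mathcal A)\ge1/2$.

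Also $I_n\le32nr^2/\sigma^2$. If this bound were at most $L/4$, Lemma A.4 would give $P_M(\mathcal A)\le e^{-L/4}<1/2$. Hence $n\ge cL/r^2$.

*Second and third terms.* Put $h_0=\varepsilon^{1/(\beta-1)}$. Take $M=2f_1$ and $M'=M+\phi$, where
$$\phi(x)=6\lambda\varepsilon\,\langle x-o_1,\mathbf e_1\rangle\,\chi\bigl((x-o_1)/h_0\bigr).$$
The $C^\beta$ norm of $\phi$ is bounded independently of $\varepsilon$, and its Hessian is $O(\varepsilon/h_0)$. So for small $\varepsilon$, both functions lie in $\mathcal F_0$, with unique maxima $o_1$ and $o_1+3\varepsilon\mathbf e_1$.

Let $T=\lfloor2\eta n\rfloor+1$, and let $\mathcal A$ be the event that more than $\eta n$ of the first $T$ trials lie in $B(o_1,\varepsilon)$. Balance gives $P_M(\mathcal A)\ge1-\delta$ and $P_{M'}(\mathcal A)\le\delta$.

Since $I_T\le CT\varepsilon^2h_0^2=CT\varepsilon^\kappa$, Lemma A.4 forces $T\ge cL\varepsilon^{-\kappa}$. Therefore
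$$\eta n\ge cL\varepsilon^{-\kappa}. \tag{A.4}$$
This step does not use the regret constraint.

Next, $\phi^2\le C\varepsilon^2(m-M)$, so $E_MI_T\le C\varepsilon^2nr$. The event $\mathcal A\cap\{I_T\le2C\varepsilon^2nr\}$ thus has $P_M$-probability at least $1/2-\delta$. Lemma A.4 gives $\varepsilon^2nr\ge cL$.

*Fourth term.* Take $M=2f_1$ and $M'=2f_1+3f_2\in\mathcal F$. Let $\mathcal A$ be the event that at most $\eta n$ trials lie outside $B(o_1,\varepsilon)$. Then $P_M(\mathcal A)\ge1-\delta$, and $I_n\le C\eta n$ on $\mathcal A$. Under $M'$ we have $R_n\ge m_0/2$ on $\mathcal A$, so $P_{M'}(\mathcal A)\le2r/m_0\le\sqrt r$. Lemma A.4 with $b=\frac12\log(1/r)$ gives $\eta n\ge c\log(1/r)$. □

## A.3 Proofs of the lemmas

*Lemma A.1.* With probability at least $1-\pi$, all averages are within $\gamma/8$ of their means. The grid point nearest to a global maximum then has average at least $m-\gamma/4$, while no average exceeds $m+\gamma/8$. So that point is retained.

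Every retained point $x$ has $M(x)\ge m-7\gamma/8$. It therefore lies in the ball of a peak $\theta$, and $\lambda|x-\theta|^2/2\le\gamma$. This gives $|x-\theta|\le\rho/10$. A maximal $\rho$-separated set takes exactly one point from each of these clusters. □

*Lemma A.2.* The product formula gives $w_0=1+O(1/A)$ and $w_i=O(1/A)$ for $i\ge1$. By Lagrange interpolation, $\sum w_iP(x_i)=P(0)$ for every polynomial $P$ of degree at most $\ell$.

By Taylor's theorem, the mean of the $i$th difference quotient equals $P(x_i)+O((x_ih)^{\beta-1})$ for such a polynomial, with $P(0)=\langle Q\nabla M(z),\mathbf e_l\rangle$. This gives the bias.

Let $N_i$ be the number of replicates at node $i$. The coordinates of $\Xi$ are independent and sub-Gaussian, with variance parameter
$$\sum_i\frac{\sigma^2w_i^2}{2N_ix_i^2h^2}\le\frac{\sigma^2w_*}S .$$
The last two claims follow by summing $2N_i$ and $2N_ix_i^2h^2$ over $i$ and $l$. □

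*Lemma A.3.* All trials lie in $B(\theta,\rho)$, where $\lambda I\preceq-\nabla^2M\preceq\Lambda I$. The projection fixes $\theta$. Hence Lemma A.2 gives
$$|z^{(t)}-\theta|\le(1-\lambda/\Lambda)|z^{(t-1)}-\theta|+C(q^t+|\Xi_t|),\qquad\|\Xi_t\|_{2L}\le Cq^t.$$
Since $1-\lambda/\Lambda<q$, Minkowski's inequality proves (i). Step $t$ has at most $CLq^{-2t}/h_t^2$ trials, which proves (ii).

For (iii), suppose that trial $i$ belongs to step $t$. Then $i\le CLq^{-4t}$, so $q^{2t}\le C\sqrt{L/i}$. Its local loss is at most $C(h_t^2+|z^{(t-1)}-\theta|^2)$.

The terms $h_t^2$ from the wide trials add up to at most $CLq^{-2t_0}$. Each remaining term has $\|\cdot\|_L$ norm at most $Cq^{2t}\le C\sqrt{L/i}$, and these bounds add up to at most $C\sqrt{LN}$. By the exponential maximal inequality, the largest absolute partial sum of the noise also has $\|\cdot\|_L$ norm at most $C\sqrt{LN}$. □

*Lemma A.4.* Let $Z_t$ be the likelihood ratio of $P_M$ to $P_{M'}$ after $t$ trials. For $y>1$, the process $Z_t^y\exp\{-(y^2-y)I_t\}$ is a $P_{M'}$-martingale with mean one. Optional stopping gives $E_{M'}[Z_T^y\mathbf 1_{\mathcal A}]\le e^{(y^2-y)a}$. Hölder's inequality then yields
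$$P_M(\mathcal A)\le\exp\{(y-1)a-(1-1/y)b\}.$$
Take $y=\sqrt{b/a}$. □

## A.4 Proof of Corollary 3.2

For $\varepsilon<\rho$, condition (1.2) with $\eta=\varepsilon$ implies Prokhorov distance at most $\varepsilon$. Theorem 3.1(a), with $r$ a fixed small constant, achieves this when $n\ge CL\varepsilon^{-1-\kappa}$.

Conversely, Prokhorov distance at most $\varepsilon$ implies (1.2) with $\eta=K\varepsilon$. For small $\varepsilon$, (A.4) then gives $n\ge cL\varepsilon^{-1-\kappa}$. Finally, $1+\kappa=(3\beta-1)/(\beta-1)$. □

# Appendix B. Proof of Theorem 3.3

Condition (3.3) implies $\tau\to0$. By passing to subsequences, we may assume that $s_n\to s\in[0,\infty]$.

## B.1 Proof of part (a) of Theorem 3.3

We use the next lemma, which is proved in Section B.3.

**Lemma B.1.** *Assume (3.3) and $s>0$, and fix $u,v,\nu$. For large $n$, the second method is $(\varepsilon,\eta,\delta)$-balanced, and its worst-case regret is at most*
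$$\bigl((1+\nu)^2+o(1)\bigr)\,\tau\,\max\Bigl\{\psi_K(u,v)+\frac{dKs_n}2,\ \ v\psi_K(u,v)+\frac{d(u+s_n)}2\Bigr\}.$$

If $0<s<\infty$, choose $(u,v)$ nearly optimal in (3.2), with $v$ rational, and let $\nu\downarrow0$. If $s=\infty$, any fixed $(u,v)$ will do, by (3.4).

If $s=0$, fix $s'>0$ and run the method with the radius $\varepsilon'=(2\tau/(\lambda s'))^{1/2}$. This radius satisfies (3.3) and is eventually smaller than $\varepsilon$. Hence $\limsup\mathcal R_n/\tau\le\Phi(s')$. Since $\Phi$ is Lipschitz, we may let $s'\downarrow0$. □

## B.2 Proof of part (b) of Theorem 3.3

Take any sequence of balanced designs, with Gaussian noise. Fix $\Delta\ge0$, and let the true function be $M=M_{a,0}$ from (A.3), with $a=(0,-\Delta\tau,\dots,-\Delta\tau)$. Define
$$N_j(t)=\sum_{i\le t}\mathbf 1_{D_j}(X_i),\qquad S_{jl}(t)=\sum_{i\le t}\mathbf 1_{D_j}(X_i)\langle X_i-o_j,\mathbf e_l\rangle^2,\qquad S_j=\sum_lS_{jl}.$$
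For large $n$,
$$nR_n\ge\Delta\tau\bigl(n-N_1(n)\bigr)+\frac\lambda2\sum_jS_j(n). \tag{B.1}$$

**Step 1: the cost of locating a peak.** Suppose that $s>0$, and that either $\Delta=0$ or $K=2$. Let $T_j$ be the first time at which $N_j>2\eta n$, with $T_j=\infty$ if there is none. We claim that, with probability tending to one,
$$T_j\le n\quad\Longrightarrow\quad\lambda S_j(T_j)\ge(1-o(1))\,dU. \tag{B.2}$$

Fix $\nu>0$ and a coordinate $l$. The peaks other than $j$ have a common height. Form $M^\pm\in\mathcal F_0$ by giving peak $j$ that height and moving it by $\pm(1+\nu)\varepsilon\mathbf e_l$.

The $\varepsilon$-balls $B^\pm$ about the two new positions are disjoint. So on $\{T_j\le n\}$, one of the sets $D_j\setminus B^\pm$ has received more than $\eta n$ trials by time $T_j$. By balance, each of these two events has probability at most $\delta$ under the corresponding $M^\pm$.

Since $\varepsilon^2=O(\tau)$,
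$$|M^\pm-M|(x)\le\mathbf 1_{D_j}(x)\bigl\{O(\tau)+(1+\nu)\lambda\varepsilon\,|\langle x-o_j,\mathbf e_l\rangle|\bigr\}.$$
Using $(2\eta n+1)\tau^2=o(L)$ and (2.1), we obtain for both signs
$$I_{T_j}\le(1+\nu)^3L\,\frac{\lambda S_{jl}(T_j)}U+o(L).$$
By Lemma A.4, $P_M\{T_j\le n,\ \lambda S_{jl}(T_j)\le(1+\nu)^{-4}U\}\to0$. Summing over $l$ and letting $\nu\downarrow0$ proves (B.2).

If $\Delta=0$, then $M\in\mathcal F_0$, so all the $T_j$ are finite with probability tending to one. Now (B.1) gives $ER_n\ge(1-o(1))\tau dKs_n/2$. By (3.4), this settles the case $s=\infty$.

**Step 2: the two choices of a design.** From now on $s<\infty$, and either $s=0$ or $K=2$. Put $p=1-1/K$. Fix $g$ with $0<g<\Phi(s)-dKs/2$, and take $\Delta=g/p$. It suffices to show that
$$R_n/\tau\ge g+dKs/2-o_P(1). \tag{B.3}$$

Let $T$ be the first time at which some $N_j$ exceeds $(1/K+\eta)n$. Under any function (A.3) with equal heights, balance gives $P(T\le n)\le\delta$.

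Suppose that $T=\infty$. The first term of (B.1) is at least $(g-o(1))n\tau$, which gives (B.3) if $s=0$. If $s>0$, then $K=2$. When $T_1$ and $T_2$ are finite, (B.2) supplies the term $dKs/2$. Otherwise, at least $(1/2-3\eta)n$ trials lie outside $D_1\cup D_2$, and each costs $m_0\gg\tau$. So (B.3) holds on $\{T=\infty\}$.

Suppose that $T\le n$. Lowering peak 1 by $\Delta\tau$ produces a tie, and for this alternative $I_T=o(L)$ on $\{T<T_1\}$. By Lemma A.4 we may therefore assume $T_1\le T$. Put
$$w=\min\Bigl\{p,\ \frac1n\sum_{j\ge2}N_j(T)\Bigr\},\qquad u=\frac{\lambda}{dn\tau}\sum_{j\ge2}S_j(T).$$
By (B.1), together with (B.2) for $j=1$ when $s>0$,
$$R_n/\tau\ge w\Delta+d(u+s)/2-o_P(1).$$
It remains to prove that $P_M\{T\le n,\ (w,u)\in\mathcal K\}\to0$, where $\mathcal K$ is the compact set
$$\mathcal K=\bigl\{(w,u)\in[0,p]\times[0,\infty):\ w\Delta+d(u+s)/2\le g+dKs/2\bigr\}.$$

**Step 3: a cheap design cannot exclude every tie.** Let $y=(y_1,y_2,y_3)$ have nonnegative entries with sum $\Delta$. Consider the $2d$ functions (A.3) with all $a_j=-y_1\tau$, with $b_1=0$, and with
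$$b_2=\dots=b_K=\pm(2y_3\tau/\lambda)^{1/2}\mathbf e_l .$$
Their difference from $M$ has absolute value at most $y_1\tau$ on $D_1$, and at most $|y_2\tau+\lambda\langle b_j,x-o_j\rangle|$ on $D_j$ for $j\ge2$. The cross terms cancel when the squares are averaged over these $2d$ functions. So on $\{T\le n\}$, at least one of them has
$$\frac{I_T}L\le F_y(w,u)+o(1),\qquad F_y(w,u)=\frac{y_1^2}{2K}+\frac{wy_2^2}2+uy_3. \tag{B.4}$$

We claim that $\min_yF_y<1$ at every point of $\mathcal K$. The minimum is zero if $w=0$ or $u=0$. Otherwise it equals
$$u'\Delta-\frac{u'^2}2\Bigl(K+\frac1w\Bigr),\qquad u'=\min\Bigl\{u,\ \frac{\Delta}{K+1/w}\Bigr\}.$$
If this were at least one, then $\psi_K(u',v)\le g$ for $v=w/p$. Since $vg=w\Delta$, both entries of (3.2) at $(u',v)$ would be at most $g+dKs/2<\Phi(s)$. This is impossible, and the claim follows.

By compactness, there are $\nu>0$ and finitely many $y$ such that, at each point of $\mathcal K$, one of the $F_y$ is at most $1-2\nu$. By (B.4), the event $\{T\le n,\ (w,u)\in\mathcal K\}$ is eventually covered by a fixed finite number of events $\{T\le n,\ I_T\le(1-\nu)L\}$, each for a tied alternative. Each has $P_M$-probability tending to zero, by Lemma A.4.

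This proves (B.3). Take expectations and let $g\uparrow\Phi(s)-dKs/2$. □

## B.3 Proof of Lemma B.1

All estimates are uniform over $\mathcal F$ and admissible noise. Constants may now depend on $u,v_1,v_2,\nu$ and on a positive lower bound for $s_n$. Write $\psi_k=\psi_k(u,v)$. The assumptions give $\omega\to\infty$ and
$$\varepsilon^2=O(\tau),\qquad L+\sqrt n=o(n\tau),\qquad n\tau=O(U),\qquad U\le n_1=o(\eta n). \tag{B.5}$$
Each of $h$, $\varepsilon/h$ and $1/L$ tends to zero faster than every power of $1/\omega$.

Call a nonnegative random variable *negligible* if its mean is $o(U)$. The pilot uses $O(L+\log n)=o(U)$ trials. Its failure has probability $o(\delta)$ and adds $O(1)$ to the expected cumulative regret. We condition on its success.

**Step 1: accuracy of the points.** By Lemma A.3(ii), the wide steps end within Stage 1. By part (i), $\|\tilde z_j-\theta_j\|_{2L}\le C\omega\varepsilon$.

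Let $W_1$ be the largest, over the streams of Stage 1, of the total local loss and of the absolute partial sums of $Y_i-M(\theta_j)$. By Lemma A.3(iii), and the same estimates for the trials at $\tilde z_j$,
$$\|W_1\|_L\le C\Bigl(\frac L{\omega^2\varepsilon^2}+\sqrt{Ln_1}+n_1\omega^2\varepsilon^2\Bigr)\le\frac{CU}{\omega^2}. \tag{B.6}$$

Put $H_j=-\nabla^2M(\theta_j)$. Clipping eigenvalues is a Frobenius projection on a convex set that contains $H_j$. Since the Hessian is $\alpha$-Hölder,
$$\|\hat H_j-H_j\|_{2L}\le C\bigl(h^\alpha+\sqrt\omega\,\varepsilon/h\bigr)\le\omega^{-4}.$$
By Markov's inequality, the event
$$\mathcal E_1=\bigl\{|\tilde z_j-\theta_j|\le\omega^2\varepsilon\ \text{ and }\ \|\hat H_j-H_j\|\le\omega^{-3}\ \text{ for all }j\bigr\}$$
has probability $1-o(\delta)$.

Consider either the first or the pooled slope measurement at peak $j$. Its total effort is $(1+\nu)S$, where $S=U$ or $S=\max\{U,n\tau u/(k-1)\}$ respectively. Pooling preserves the bias and noise bounds of Lemma A.2, with the total effort. Hence
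$$\tilde z_j+Q_j\hat G-\theta_j=Q_j\Xi_j+\varrho_j, \tag{B.7}$$
where
$$|\varrho_j|\le C\bigl(\|\hat H_j-H_j\|\,|\tilde z_j-\theta_j|+|\tilde z_j-\theta_j|^{1+\alpha}+\varepsilon/\omega\bigr).$$
Thus $\varrho_j$ is $O(\varepsilon/\omega)$ both in $L^2$ and on $\mathcal E_1$. As $E|\Xi_j|^2=O(\varepsilon^2/L)$, we get
$$E|z_j-\theta_j|^2+E|z_j'-\theta_j|^2=o(\varepsilon^2)=o(\tau). \tag{B.8}$$

If $Ee^{\langle y,\Xi\rangle}\le e^{b|y|^2/2}$ for all $y$, then integration against a Gaussian $y$ gives $Ee^{a|\Xi|^2/(2b)}\le(1-a)^{-d/2}$ for $0<a<1$. Since $w_*\to1$, it follows that, given all the $\tilde z_j$ and $\hat H_j$,
$$E\exp\Bigl\{(1+\nu/2)\frac{S|\Xi_j|^2}{2\sigma^2}\Bigr\}\le C. \tag{B.9}$$
Under this conditioning, the $\Xi_j$ for different peaks are independent.

Let $\mathcal E_2$ be the event that $\mathcal E_1$ holds and all the vectors (B.7) have length at most $\varepsilon$. On $\mathcal E_2$ the projections have no effect. Because $\|Q_j\|\le\lambda^{-1/2}$ and $U\lambda\varepsilon^2/(2\sigma^2)=L$, (B.9) gives
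$$P(\mathcal E_2^c)\le o(\delta)+Ce^{-(1+\nu/2-o(1))L}=o(\delta).$$

**Step 2: balance.** Let $M\in\mathcal F_0$. We show that an alarm has probability $o(\delta)$.

In Stage 1, an alarm requires $2W_1>U/\omega$. By (B.6), this has probability at most $(C/\omega)^L=o(\delta)$.

In Stage 3, on $\mathcal E_2$, the means of two partial sums differ by at most $Cn_2\varepsilon^2=o(n\tau/\omega)$. The exponential maximal inequality bounds the probability of an alarm by $Ce^{-c\omega L}=o(\delta)$.

For Stage 4, we examine the test for each fixed value of $J$, without conditioning on Stage 3, and then take a union bound. Put $p_k=(k-1)/k$. On $\mathcal E_2$ we have $|\Xi_j|=O(\varepsilon)$ and $Q_jH_jQ_j=I+o(1)$. So Taylor's theorem and (B.7) bound the conditional mean of $V_i$ by
$$\bar\mu:=\frac1k\sum_{j\ne J}\bigl(m-M(z_j')\bigr)\le\frac1{2k}\sum_{j\ne J}|\Xi_j|^2+o(\tau),$$
where $\Xi_j$ is the noise vector that defines $z_j'$. Given the points, the centred $V_i$ are independent and sub-Gaussian, with variance parameter
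$$\sigma^2p_k^2\Bigl(\frac1{v_2}+\frac1{(k-1)v_1}\Bigr)=\frac{\sigma^2p_k}{kv_2}\Bigl(k-1+\frac1v\Bigr).$$
Put $y=Lu/(p_k\tau)$. Since $\bar\mu\ge0$, the exponential maximal inequality with parameter $y/n_3$ bounds the conditional probability of an alarm by
$$\exp\Bigl\{y\bar\mu-(1+\nu)\frac{Lu}{p_k}\Bigl[\psi_k-\frac u2\Bigl(k-1+\frac1v\Bigr)\Bigr]+o(L)\Bigr\}=\exp\{y\bar\mu-(1+\nu)L+o(L)\}.$$
Now $y/k=n\tau u/((k-1)\sigma^2)\le S/\sigma^2$ for the followers. Hence (B.9) gives $E[e^{y\bar\mu}\mathbf 1_{\mathcal E_2}]\le e^{o(L)}$. An alarm in Stage 4 therefore also has probability $o(\delta)$.

Suppose that there is no alarm. The pilot, Stages 1 and 2, and the repeated measurements use $O(n_1)=o(\eta n)$ trials. Let $n'$ be the number of all other trials. Stage 3 and the blocks give each peak at most $n_2+n/((1+\nu)k)\le\lfloor n'/k\rfloor$ of these. So Stage 5 brings every peak to at least $\lfloor n'/k\rfloor\ge(1-\eta)n/k$ trials. On $\mathcal E_2$ they all lie within $\varepsilon$ of the peak. This proves balance.

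**Step 3: local losses.** Now let $M\in\mathcal F$. The local losses of Stage 1 and of the Hessian estimates are negligible, by (B.6) and $n_1h^2/\omega=o(U)$. By (B.8), so are the local losses at the points $z_j$ and $z_j'$.

In a slope measurement, a pair of trials at $\tilde z_j\pm Q_jy$ has local loss at most
$$C|\tilde z_j-\theta_j|^2+|y|^2\Bigl\{1+C\|\hat H_j-H_j\|+C\bigl(|\tilde z_j-\theta_j|+\omega h\bigr)^\alpha\Bigr\}.$$
There are $O(n_1)$ pairs, and $n_1\omega^2\varepsilon^2=o(U)$. By Lemma A.2, the local loss of the measurement is at most $d/2$ times its effort, plus a negligible term. Up to negligible terms, the total local loss in the five stages is therefore at most
$$(1+\nu)\,n\tau\,\frac d2\times\begin{cases}ks_n,&\text{if Stage 4 is not entered},\\ \max(ks_n,\,u+s_n),&\text{if it is entered}.\end{cases} \tag{B.10}$$

**Step 4: gaps.** At least one $\Delta_j$ is zero. If Stage 1 lasts $N$ rounds, there was no alarm after round $N-1$, so
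$$(N-1)\max_j\Delta_j\le U/\omega+2W_1 .$$
The gaps paid in Stage 1 are thus negligible. The same holds for the $O(n_1)$ trials of Stage 2 and of the repeated measurements, since these occur only if $N=n_1$.

The same argument applies to Stage 3. There the threshold is $o(n\tau)$, and by (B.8) the largest absolute partial sum of $Y_i-M(\theta_j)$ has mean $o(n\tau)$. By (A.2), the whole regret after an alarm has mean $O(\sqrt n)=o(U)$.

It remains to treat the blocks and Stage 5. Put
$$g=\frac1{k\tau}\sum_j\Delta_j,\qquad Z=\frac1\tau\max_j|\hat m_j-M(\theta_j)|.$$
Then $|\hat g-g|\le2Z$ and $\Delta_J\le2Z\tau$. Also $EZ\to0$, by (B.8) and $n_2^{-1/2}=o(\tau)$.

Let $W_2$ be the maximum, over all possible leaders and all $N\le n_3$, of $|\sum_{i\le N}(V_i-g\tau+\Delta_J)|$. Again by (B.8), $EW_2=o(n\tau)$. Hence $W=W_2+n\tau Z+1$ is negligible.

If the method passes directly from Stage 3 to Stage 5, then $g\le(1+\nu)^2\psi_k+2Z$. The gaps in Stage 5 then cost at most
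$$(1+\nu)^2\psi_k\,n\tau+CW. \tag{B.11}$$

If Stage 4 is entered and lasts $N$ blocks, its stopping rule gives $Ng\tau\le(1+\nu)n_3\psi_k\tau+CW$. Each block pays at most $v_1kg\tau+v_2\Delta_J$ in gaps. So the blocks cost at most
$$v\psi_k\,n\tau+CW. \tag{B.12}$$

Finally, suppose that Stage 4 ends without an alarm. The conditions for entering it and for completing it give
$$(1+\nu)^2\psi_k-2Z\ \le\ g\ \le\ (1+\nu)\psi_k+\frac{CW}{n\tau}.$$
Together these imply $g\le CW/(n\tau)$. The gaps in Stage 5 then cost at most $nkg\tau\le CW$, which is negligible.

Add (B.10) to (B.11) or (B.12), according to the case. Using $v\le1$, $k\le K$ and $\psi_k\le\psi_K$, and taking expectations, we obtain the stated bound. □

# Appendix C. Proof of Theorem 3.4

## C.1 Proof of part (a) of Theorem 3.4

Take a grid of mesh of order $n^{-1/(4d)}$, which has $O(n^{1/4})$ points. Average $\lceil\sqrt n\rceil$ observations at each point. Retain the points whose average is within $b_n=\exp(-\sqrt{\log n})$ of the largest. Choose a maximal $(1/\log n)$-separated subset of them, and divide the remaining $n-o(n)$ trials equally among its points, up to rounding.

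By Chebyshev's inequality and a union bound, all averages are within $n^{-1/16}$ of their means with probability $1-O(n^{-1/8})$. We work on this event.

If $M$ is continuous, every retained point has $M\ge m-o(1)$. By compactness, it lies within $o(1)$ of $\mathcal X_{opt}$. This gives the first two assertions.

Now assume (3.5). Every negative power of $n$ is $o(b_n)$. So the grid point nearest to each maximum is retained, and every retained point has $m-M\le2b_n$. Every retained point is therefore within $(2b_n/a_1)^{1/p_1}=o(1/\log n)$ of a maximum. For large $n$, the separated set thus contains exactly one point near each maximum, and $\zeta_n\to\mu_{opt}$. □

## C.2 Proof of part (b) of Theorem 3.4

Let $\mathcal X^+$ be the half of the cube on which the first coordinate exceeds $1/2$. Choose $x^+$ in the interior of $\mathcal X^+$. In the interior of the other half choose distinct points $x_0,x_1,x_2,\dots$ with $x_i\to x_0$.

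Every closed set is the zero set of a $C^\infty$ function with values in $[0,1]$. Let $f$ be such a function for $\{x^+,x_0,x_1,\dots\}$. For $i\ge1$, choose a smooth $\phi_i\ge0$ with $\|\phi_i\|_{C^i}\le2^{-i}$ that is positive at $x_i$ and zero at the other listed points. For $t\in[0,1]^{\mathbb N}$, the function
$$M_t=2-f-\sum_{i\ge1}t_i\phi_i$$
is nonnegative and $C^\infty$. Its global maxima are $x^+$, $x_0$ and those $x_i$ with $t_i=0$.

Suppose that a sequence of designs has the stated property, and put $G_n(t)=E_{M_t}\zeta_n(\mathcal X^+)$. Then $G_n(t)\to1/2$ if no $t_i$ is zero, and $G_n(t)\to1/3$ if exactly one is zero. Pinsker's inequality gives
$$|G_n(t)-G_n(t')|\le\sqrt n\,\|M_t-M_{t'}\|_\infty/\sigma. \tag{C.1}$$

We construct $t$ inductively. Suppose that positive $t_1,\dots,t_l$ have been fixed, starting from $l=0$. For $t^*=(t_1,\dots,t_l,0,1,1,\dots)$, choose $n$ larger than all earlier choices, with $G_n(t^*)<0.35$. Now fix $t_{l+1}>0$ and put $t_{l+2}=\dots=t_{l'}=1$. If $t_{l+1}$ is small enough and $l'$ is large enough, (C.1) gives $G_n(t)<0.4$ for every continuation $t$.

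Repeating this step produces a sequence $t$ with all coordinates positive and with $G_n(t)<0.4$ for infinitely many $n$. This contradicts $G_n(t)\to1/2$. □
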